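\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}_p}
\newcommand{\Ca}{\mathcal{C}_{\alpha}}
\newcommand{\Fs}{\mathcal{F}_s}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax estimation of smooth functionals of bandable Gaussian covariance matrices in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $F(\Sigma)$ from $n$ Gaussian observations in $\R^p$, where $\Sigma$ is well conditioned and approximately banded with decay exponent $\alpha$, and $F$ has H\"older smoothness $s\ge 2$ in the operator norm. We determine the minimax risk for the least favourable such $F$, up to constants, for all $n$ and $p$. For $p\ge n^{2/(4\alpha+1)}$ the root mean squared error has order
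$$n^{-1/2}+n^{-4\alpha/(4\alpha+1)}+n^{-s\alpha/(2\alpha+1)}.$$
The rate contains no $\log p$, and it holds even when $p$ is so large that $\Sigma$ cannot be estimated consistently. For $s\ge2$, the parametric rate is therefore attainable uniformly in $p$ if and only if $\alpha\ge1/4$ and $s\ge1+1/(2\alpha)$. The threshold $1/4$ is already necessary for quadratic forms of $\Sigma^{-1}$. If both inequalities are strict and the limiting variance is bounded away from zero, we obtain confidence intervals that are asymptotically valid uniformly in $p$. The procedure is a correction of the banding estimator, tuned with $\alpha$, $s$ and an upper bound on the spectrum.
\end{abstract}

\section{Introduction}

The estimation of large covariance matrices whose entries decay away from the diagonal is now well understood. Bickel and Levina \cite{BL} proposed banding the sample covariance matrix. Cai, Zhang and Zhou \cite{CZZ} found the minimax rate under the operator norm and attained it by tapering. Xiao and Bunea \cite{XB} proved that, for Gaussian data, banding attains it as well. Adaptive procedures were given in \cite{CY} and, for banding itself, in \cite{HIT}. In applications, however, the matrix is often an intermediate step towards a number, such as a Mahalanobis distance or the variance of an optimal portfolio. Operator-norm theory bounds the error in that number by the error in the matrix, and it provides no confidence interval.

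In this paper we ask how accurately such numbers can be estimated. We observe i.i.d.\ vectors $X_1,\dots,X_n\sim N_p(0,\Sigma)$. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation. As in \cite{BL,XB}, we assume that $\Sigma=(\sigma_{ij})$ belongs to
$$
\Ca=\Bigl\{\Sigma:\ \max_j\sum_{i:|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}\text{ for all }k\ge1,\quad M_0^{-1}I\preceq\Sigma\preceq M_0I\Bigr\},
$$
where $\alpha>0$, $M_0>1$ and $M_1>0$ are fixed. Write $\B_K(A)=(a_{ij}1_{|i-j|<K})$ and $\Sigma_K=\B_K(\Sigma)$. The banding estimator is $\B_K(\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance matrix. For $K\asymp n^{1/(2\alpha+1)}\le p$ and $\log p\lesssim n$, its worst-case operator-norm error has the minimax order
\begin{equation}\label{oprate}
n^{-\alpha/(2\alpha+1)}+\sqrt{(\log p)/n}.
\end{equation}
In particular, no estimator of $\Sigma$ is uniformly consistent once $\log p$ is of order $n$.

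Without structural assumptions, a functional of $\Sigma$ with smoothness $s$ in the operator norm can be estimated at the rate $n^{-1/2}+(p/n)^{s/2}$, which is optimal for $p\le n$; see Koltchinskii \cite{K21,K22} and Koltchinskii and Zhilova \cite{KZ}. Extensions to general Banach-valued parameters are given in \cite{KL,CK}. These are the results closest to ours. They require a pilot estimator that is accurate in norm, so on $\Ca$ they inherit the term $\log p$ in (\ref{oprate}). Smoothness thresholds of this kind originate in the white noise model \cite{INK,Nem}. An elbow at regularity $1/4$ is classical for integral functionals of a density \cite{BR,BM,KP}, and an elbow for quadratic functionals of sparse covariance matrices was found in \cite{FRW}. We are not aware of earlier minimax rates for the class of smooth functionals on $\Ca$.

We make two contributions. First, we find the minimax rate over $\Ca$ for functionals of smoothness $s\ge2$, for all $n$ and $p$. Once $p\ge n^{2/(4\alpha+1)}$ the rate no longer depends on $p$. The reason is that the term $\log p$ in (\ref{oprate}) is caused by a few atypical blocks of the sample covariance matrix, and a functional with a Lipschitz gradient cannot concentrate its sensitivity on them. Second, when $\alpha>1/4$, $s>1+1/(2\alpha)$ and the limiting variance is bounded away from zero, we construct confidence intervals of length $O_P(n^{-1/2})$ with no condition on the growth of $p$. We do not treat $s<2$ or non-Gaussian data.

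Section~\ref{sec:rate} gives the rate and the estimator, and Section~\ref{sec:ci} the confidence intervals. The propositions behind the upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. The appendix contains the supporting lemmas.

\section{Smooth functionals are estimable at a dimension-free rate}\label{sec:rate}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $(\alpha,s,M_0,M_1)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbols $O_1(a)$ and $O_2(a)$ denote random variables whose $L^1$ or $L^2$ norm is $\lesssim a$. The space $\Sym$ of symmetric $p\times p$ matrices has the inner product $\langle A,Q\rangle=\tr(AQ)$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}\le\|\cdot\|_F\le\|\cdot\|_*$, the Euclidean norm is $|\cdot|$, and $*$ is the entrywise product.

Let $s\ge2$ and $m=\lceil s\rceil-1$. The norm of a multilinear form on $\Sym$ is its supremum over arguments of operator norm at most one. Let $\Fs$ be the set of $m$ times differentiable $F:\Sym\to\R$ such that, for all $x$ and $y$,
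$$
\|D^jF(x)\|\le1\quad(0\le j\le m),\qquad \|D^mF(x)-D^mF(y)\|\le\|x-y\|_{op}^{s-m}.
$$
This is the class used in \cite{K22,KL}. The Taylor remainder of order $m$ at an increment $h$ is at most $\|h\|_{op}^s$. Since $s\ge2$, the gradient satisfies
\begin{equation}\label{grad}
\|\nabla F(x)\|_*\le1,\qquad\|\nabla F(x)-\nabla F(y)\|_*\le\|x-y\|_{op}.
\end{equation}
We study
$$
R_s(n,p)=\sup_{F\in\Fs}\ \inf_{T}\ \sup_{\Sigma\in\Ca}\bigl[\E\{T-F(\Sigma)\}^2\bigr]^{1/2},
$$
where $T$ ranges over all estimators. From now on, put
$$
K=\min\bigl\{p,\lfloor n^{1/(2\alpha+1)}\rfloor\bigr\},\qquad
\gamma_j=\frac{\alpha j^2}{2\alpha j+j-1},\qquad
q_j=\min\Bigl\{\frac{p^{(j-1)/2}}{n^{j/2}},\,n^{-\gamma_j}\Bigr\}.
$$
Thus $q_1=n^{-1/2}$ and $q_2=\min\{\sqrt p/n,\,n^{-4\alpha/(4\alpha+1)}\}$.

\begin{theorem}\label{thm:rate}
Let $\alpha>0$ and $s\ge2$. For all $n,p\ge1$,
\begin{equation}\label{full}
R_s(n,p)\asymp(K/n)^{s/2}+\max_{1\le j\le m}q_j .
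\end{equation}
For $n\ge n_0(\alpha,s)$ the upper bound is attained by the estimator $\hat F$ defined below. In particular, for every $p$,
\begin{equation}\label{free}
R_s(n,p)\lesssim n^{-1/2}+n^{-4\alpha/(4\alpha+1)}+n^{-s\alpha/(2\alpha+1)},
\end{equation}
and the two sides have the same order whenever $p\ge n^{2/(4\alpha+1)}$.
\end{theorem}

\begin{rem}
For $s\ge2$, it follows that $\sup_pR_s(n,p)=O(n^{-1/2})$ if and only if $\alpha\ge1/4$ and $s\ge1+1/(2\alpha)$. The terms $q_j$ with $j\ge3$ cannot be dropped from (\ref{full}). If $\alpha<1/(2j)$ and $p=n^{1+\epsilon}$ with $\epsilon>0$ small, then $q_j$ has larger order than $q_1,\dots,q_{j-1}$, and than $(K/n)^{s/2}$ for large $s$.
\end{rem}

\begin{rem}
Lipschitz continuity alone does not give a dimension-free rate. The functional $\|\Sigma\|_{op}$ separates $I$ from the matrices $I+\epsilon e_ie_i^T$, $i\le p$, and these hypotheses cannot be tested consistently when $\epsilon^2\le c\min\{1,(\log p)/n\}$; see \cite{CZZ}.
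\end{rem}

\begin{cor}\label{cor}
Let $f$ be infinitely differentiable near $[M_0^{-1},M_0]$ and let $\|A\|_*\le1$. For all $n$ and $p$, the functional $\tr\{Af(\Sigma)\}$ can be estimated over $\Ca$ with root mean squared error at most
$$C\bigl(n^{-1/2}+n^{-4\alpha/(4\alpha+1)}\bigr),\qquad C=C(f,\alpha,M_0,M_1).$$
If $p\ge n^{2/(4\alpha+1)}$, there is a unit vector $u$ for which this is the minimax rate for $u^T\Sigma^{-1}u$.
\end{cor}

It is instructive to see where the existing approach stops. The bound of \cite{KL} has the form $a+b^s$, where $a$ is the error of the pilot estimator on linear functionals of norm one and $b$ is its error in norm. For banding with bandwidth $L<p$ this gives
$$
n^{-1/2}+L^{-\alpha}+\{(L+\log p)/n\}^{s/2}.
$$
This is $O(n^{-1/2})$ only if $n^{1/(2\alpha)}\lesssim L\lesssim n^{1-1/s}$ and $\log p\lesssim n^{1-1/s}$, which forces $\alpha>1/2$ and restricts $p$. We remove $\log p$ in Proposition~\ref{prop:pilot}. We deal with the bias $L^{-\alpha}$ in Proposition~\ref{prop:corr}, by estimating the effect on $F$ of the entries outside the band.

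We now define the estimator. Form $2m$ disjoint folds of $N=\lfloor n/(2m)\rfloor$ observations, and let $\hat\Sigma^{(i)}$ be the average of $X_kX_k^T$ over fold $i$. We take $n_0$ so large that $N\ge2K$ for all $n\ge n_0$ and all $p$.

Following \cite{XB}, divide $\{1,\dots,p\}$ into consecutive intervals $I_1,I_2,\dots$ of length $K$, the last possibly shorter. Put $J_b=I_b\cup I_{b+1}$, with $J_b=I_b$ for the last interval. Let $A|_b$ be the matrix that equals $A$ on $J_b\times J_b$ and vanishes elsewhere. Let $H_b$ be the indicator matrix of the pairs $(i,j)$ with $|i-j|<K$ and $\min(i,j)\in I_b$, so that $\B_K(A)=\sum_bH_b*A|_b$. Let $\Pi_t$ replace each singular value of a matrix by its minimum with $t$. Define
$$
\tilde\Sigma^{(i)}=\sum_bH_b*\Pi_{9M_0}\bigl(\hat\Sigma^{(i)}|_b\bigr),\qquad
\bar\Sigma_k=\frac1k\sum_{i=1}^k\tilde\Sigma^{(i)}\quad(1\le k\le m).
$$
The matrix $\tilde\Sigma^{(i)}$ is the ordinary banding estimator unless some block has an eigenvalue above $9M_0$.

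The entries outside the band are grouped by distance. Let $\mathcal L=\{K,2K,4K,\dots\}\cap[1,p)$ and $\D_L=\B_{2L}-\B_L$. For $\mathbf L=(L_1,\dots,L_j)\in\mathcal L^j$ put
$$
\beta(\mathbf L)=\prod_{t=1}^jL_t^{-\alpha},\qquad
v(\mathbf L)=\Bigl(\frac{L_1\cdots L_j}{n^j\max_tL_t}\Bigr)^{1/2},\qquad
\mathcal A_j=\{\mathbf L\in\mathcal L^j:v(\mathbf L)\le\beta(\mathbf L)\}.
$$
As we shall see, $\beta$ bounds the size of a term in the Taylor expansion and $v$ bounds the error of estimating it. We keep the terms for which the error is the smaller of the two:
\begin{align*}
\hat G(x)={}&F(x)+DF(x)\bigl[\hat\Sigma^{(m+1)}-\B_K\hat\Sigma^{(m+1)}\bigr]\\
&+\sum_{j=2}^m\frac1{j!}\sum_{\mathbf L\in\mathcal A_j}D^jF(x)\bigl[\D_{L_1}\hat\Sigma^{(m+1)},\dots,\D_{L_j}\hat\Sigma^{(m+j)}\bigr].
\end{align*}
Selecting tuples of scales is an idea from \cite{KP,RLTV}. Finally, let
$$
T=\sum_{k=1}^mc_k\hat G(\bar\Sigma_k),\qquad c_k=\prod_{1\le i\le m,\ i\ne k}\frac{k}{k-i},
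$$
and let $\hat F$ be the average of $T$ over the $2m$ cyclic shifts of the folds. The $c_k$ are jackknife weights, as in \cite{K22}. They are the Lagrange weights for extrapolation from the nodes $1/k$ to $0$, so
\begin{equation}\label{weights}
\sum_kc_k=1,\qquad\sum_kc_kk^{-a}=0\quad(a=1,\dots,m-1).
\end{equation}

Let $Z^{(i)}$ be the standard Gaussian $N\times p$ matrix for which $Z^{(i)}\Sigma^{1/2}$ is the data matrix of fold $i$. Lipschitz constants of functions of the $Z^{(i)}$ refer to the Frobenius norm, both for arguments and for matrix values. Put
$$
r=\sqrt{(K+\log n)/n},\qquad\bar\xi_k=\bar\Sigma_k-\Sigma_K .
$$

\begin{prop}\label{prop:pilot}
Let $\Sigma\in\Ca$ and $n\ge n_0$. There is a $Cn^{-1/2}$-Lipschitz map $U$ into $\Sym$, depending on $\Sigma$, such that the matrices $U^{(i)}=U(Z^{(i)})$ have mean zero, always satisfy $\|U^{(i)}\|_{op}\le Cr$, and have the following properties.

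(i) If $F$ satisfies (\ref{grad}), $1\le k\le m$ and $\bar U_k=k^{-1}\sum_{i\le k}U^{(i)}$, then
$$\sup_{y\in\Sym}\E\bigl|F(y+\bar\xi_k)-F(y+\bar U_k)\bigr|\lesssim\sqrt K/n.$$

(ii) If $\|A\|_*\le1$, then $\langle A,U^{(i)}\rangle=\langle A,\B_K(\hat\Sigma^{(i)}-\Sigma)\rangle+O_1(n^{-2})$.
\end{prop}

\begin{rem}
Proposition 1 of \cite{XB} bounds the stochastic error of banding by a multiple of $\sqrt{(K+\log p)/n}$. The proposition above says that, inside a smooth functional, this error may be replaced by one whose norm is bounded independently of $p$.
\end{rem}

For the next statement, let $\Delta=\Sigma-\Sigma_K$, $E_0=\hat\Sigma^{(m+1)}-\B_K\hat\Sigma^{(m+1)}-\Delta$, and
$$\eta=(K/n)^{s/2}+\max_{2\le j\le m}q_j,$$
where an empty maximum is zero.

\begin{prop}\label{prop:corr}
Let $F\in\Fs$, $\Sigma\in\Ca$ and $n\ge n_0$. Uniformly in $x\in\Sym$,
$$\hat G(x)=F(x+\Delta)+\langle\nabla F(x),E_0\rangle+O_2(\eta).$$
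Moreover, $\E\langle Q,E_0\rangle^2\lesssim\|Q\|_F^2/n$ for every $Q\in\Sym$.
\end{prop}

\begin{prop}\label{prop:lower}
For all $n,p\ge1$, we have $R_s(n,p)\gtrsim(K/n)^{s/2}+\max_{1\le j\le m}q_j$. Moreover, for some unit vector $u$ the minimax root mean squared error for $u^T\Sigma^{-1}u$ over $\Ca$ is $\gtrsim q_1+q_2$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is Proposition~\ref{prop:lower}. For $n<n_0$ the estimator $0$ gives the upper bound, so let $n\ge n_0$. The matrices $\bar\Sigma_k$ are independent of $\hat G$, and $\bar\Sigma_k+\Delta=\Sigma+\bar\xi_k$. Conditioning on them, Proposition~\ref{prop:corr} gives
\begin{equation}\label{decomp}
T=\sum_kc_kF(\Sigma+\bar\xi_k)+\sum_kc_k\langle\nabla F(\bar\Sigma_k),E_0\rangle+O_2(\eta),
\end{equation}
and the second sum is $O_2(n^{-1/2})$ by (\ref{grad}). The first sum is a $Cn^{-1/2}$-Lipschitz function of the $Z^{(i)}$, by (\ref{lip}) below. By the Gaussian Poincar\'e inequality its variance is $\lesssim1/n$.

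It remains to find its mean. For $1\le j\le m$, expand $\E D^jF(\Sigma)[\bar U_k,\dots,\bar U_k]$ over the fold indices $(i_1,\dots,i_j)$, and group the terms by the partition of $\{1,\dots,j\}$ that records which indices are equal. A partition with a singleton contributes zero. Any other partition has $l\le j/2$ classes, and contributes $k^{-j}k(k-1)\cdots(k-l+1)$ times a number that does not depend on $k$. The expectation is thus a linear combination of $k^{-1},\dots,k^{-(m-1)}$, which the weights (\ref{weights}) cancel. Since $\|\bar U_k\|_{op}\le Cr$, Taylor's formula gives
\begin{equation}\label{bias}
\Bigl|\sum_kc_k\E F(\Sigma+\bar U_k)-F(\Sigma)\Bigr|\lesssim r^s .
\end{equation}
Together with Proposition~\ref{prop:pilot}(i), this yields $T=F(\Sigma)+O_2(n^{-1/2}+r^s+\eta)$. The same then holds for $\hat F$. As $r^s\lesssim(K/n)^{s/2}+n^{-1/2}$, we obtain (\ref{full}).

Finally, $1/\gamma_j=2/j+(j-1)/(\alpha j^2)$ decreases for $j\ge2$. Hence $q_j\le n^{-\gamma_2}$ for $j\ge2$, which proves (\ref{free}). If $p\ge n^{2/(4\alpha+1)}$, then $K\asymp n^{1/(2\alpha+1)}$ and $q_2=n^{-\gamma_2}$, so (\ref{free}) is sharp. When $s=2$ the term $q_2$ is absent from (\ref{full}), but then $n^{-\gamma_2}\lesssim K/n$.
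\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:spectral}, we may apply Theorem~\ref{thm:rate} with $s=4$. The third term of (\ref{free}) is then at most the second. The lower bound is in Proposition~\ref{prop:lower}.
\end{proof}

\section{Confidence intervals and tuning}\label{sec:ci}

In fixed dimension, the delta method shows that $\sqrt n\{F(\hat\Sigma)-F(\Sigma)\}$ is asymptotically normal with variance
$$\tau^2=2\tr(A\Sigma A\Sigma)=\operatorname{Var}(X_1^TAX_1),\qquad A=\nabla F(\Sigma).$$
Above the thresholds of Theorem~\ref{thm:rate}, the estimator $\hat F$ has this limit in every dimension. Let $\hat A=\nabla F(\bar\Sigma_1)$, and let $\hat\tau^2$ be the sample variance of $X_k^T\hat AX_k$ over fold $2m$.

\begin{theorem}\label{thm:ci}
Let $\alpha>1/4$, $s\ge2$, $s>1+1/(2\alpha)$ and $\tau_0>0$. Let $\Phi$ be the standard normal distribution function. As $n\to\infty$,
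$$
\sup\Bigl|\Prob\bigl[\sqrt n\{\hat F-F(\Sigma)\}\le t\hat\tau\bigr]-\Phi(t)\Bigr|\to0,
$$
where the supremum is over all $t\in\R$, $p\ge1$, $F\in\Fs$ and $\Sigma\in\Ca$ with $\tau\ge\tau_0$.
\end{theorem}

\begin{rem}
The classes $\Ca$ decrease in $\alpha$, so a lower bound on $\alpha$ suffices for tuning. For $F\in\mathcal F_3$, the estimator tuned with $\alpha=1/4$ and $s=3$ is root-$n$ consistent on every $\Ca$ with $\alpha\ge1/4$. Tuned with any $\alpha_0>1/4$, it satisfies Theorem~\ref{thm:ci} for all $\alpha\ge\alpha_0$. No data-driven bandwidth is needed.
\end{rem}

\begin{proof}
We first show that, for $1\le k\le m$,
\begin{equation}\label{gradcons}
\E\|\nabla F(\bar\Sigma_k)-A\|_F^2\lesssim r^2 .
\end{equation}
By Lemma~\ref{lem:key}(ii) and (\ref{lip}), the total variance of $\nabla F(\bar\Sigma_k)$ is $\lesssim K/n$. For the mean, Proposition~\ref{prop:pilot}(i), (\ref{grad}) and $\E\bar U_k=0$ give $|\E F(y+\bar\xi_k)-F(y)|\lesssim r^2$ for every $y$. If $\|Q\|_{op}\le1$, then for every $x$
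$$\bigl|\langle\nabla F(x),Q\rangle-r^{-1}\{F(x+rQ)-F(x)\}\bigr|\le r/2 .$$
Taking $y=\Sigma_K$ and $y=\Sigma_K+rQ$, we get $\|\E\nabla F(\bar\Sigma_k)-\nabla F(\Sigma_K)\|_*\lesssim r$. Also $\|\nabla F(\Sigma_K)-A\|_*\le\|\Delta\|_{op}\lesssim r$ by (\ref{shell}) below. This proves (\ref{gradcons}). By independence, the second sum in (\ref{decomp}) is therefore $\langle A,E_0\rangle+O_2(r/\sqrt n)$.

In the first sum, replace $\bar\xi_k$ by $\bar U_k$, at a cost of $O_1(\sqrt K/n)$. The function $y\mapsto F(\Sigma+y)-\langle A,y\rangle$ is $Cr$-Lipschitz on $\{\|y\|_{op}\le Cr\}$. By the Poincar\'e inequality,
$$F(\Sigma+\bar U_k)=\E F(\Sigma+\bar U_k)+\langle A,\bar U_k\rangle+O_2(r/\sqrt n).$$
With (\ref{bias}) and Proposition~\ref{prop:pilot}(ii), we obtain
$$
T-F(\Sigma)=\sum_k\frac{c_k}{k}\sum_{i\le k}\langle A,\B_K(\hat\Sigma^{(i)}-\Sigma)\rangle+\langle A,E_0\rangle+O_1(r/\sqrt n+r^s+\eta).
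$$
Since $\sum_kc_k=1$, cyclic averaging gives every fold the weight $1/(2m)$, both inside and outside the band. Hence
\begin{equation}\label{linear}
\hat F-F(\Sigma)=\frac1{2m}\sum_{i=1}^{2m}\langle A,\hat\Sigma^{(i)}-\Sigma\rangle+O_1(r/\sqrt n+r^s+\eta).
\end{equation}
Under our assumptions the remainder is $o(n^{-1/2})$, uniformly in $p$.

The leading term of (\ref{linear}) is an average of $2mN\sim n$ i.i.d.\ centred Gaussian quadratic forms of variance $\tau^2$. The fourth moment of such a form is at most $15$ times its squared variance, so the Berry--Esseen theorem applies uniformly. The same moment bound, applied conditionally on fold $1$, gives $\hat\tau^2=2\|\Sigma^{1/2}\hat A\Sigma^{1/2}\|_F^2+O_2(n^{-1/2})$. Thus $\hat\tau^2=\tau^2+O_1(r)$ by (\ref{grad}) and (\ref{gradcons}). Slutsky's lemma, applied along an arbitrary sequence of admissible $(p,F,\Sigma)$, completes the proof.
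\end{proof}

\section{Proofs of Propositions~\ref{prop:pilot} and~\ref{prop:corr}}\label{sec:upper}

The sets $J_b$ with $b$ odd are disjoint, and so are those with $b$ even. Hence, if each $A_b$ is supported on $J_b\times J_b$ and $Q\in\Sym$,
\begin{equation}\label{blocks}
\Bigl\|\sum_bA_b\Bigr\|_{op}\le2\max_b\|A_b\|_{op},\quad
\Bigl\|\sum_bA_b\Bigr\|_F^2\le2\sum_b\|A_b\|_F^2,\quad
\sum_b\bigl\|Q|_b\bigr\|_*\le2\|Q\|_* .
\end{equation}
The last inequality is dual to the first. We also use that $\Pi_t$ is the Frobenius projection onto the convex set $\{\|\cdot\|_{op}\le t\}$, and so is $1$-Lipschitz.

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Consider one fold and omit its index. Let $Y_b$ consist of the columns of $N^{-1/2}Z\Sigma^{1/2}$ indexed by $J_b$, and let $a=3\sqrt{M_0}$. On $J_b\times J_b$,
$$S_b:=\Pi_{9M_0}(\hat\Sigma|_b)=\Pi_a(Y_b)^T\Pi_a(Y_b),$$
which is a $2a$-Lipschitz function of $Y_b$. Put $\xi_b=H_b*(S_b-\Sigma)$, so that $\sum_b\xi_b=\tilde\Sigma-\Sigma_K$. Each column belongs to at most two of the $Y_b$, so
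\begin{equation}\label{lip}
\sum_b\|\xi_b(Z)-\xi_b(Z')\|_F^2\le\frac{72M_0^2}{N}\|Z-Z'\|_F^2 .
\end{equation}
In particular, $\tilde\Sigma$ is $Cn^{-1/2}$-Lipschitz.

Since $|J_b|\le N$, fact (G3) of the appendix gives $\Prob(\|Y_b\|_{op}>a)\le e^{-N/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cap}
\|\E\xi_b\|_F\le\E\bigl\|S_b-\hat\Sigma|_b\bigr\|_F\lesssim Ke^{-N/4}\lesssim n^{-2}.
\end{equation}
For a unit vector $u$, the function $u^T\xi_bu$ is $Cn^{-1/2}$-Lipschitz. Gaussian concentration and a $1/4$-net of the unit sphere of $\R^{J_b}$ give
$$\Prob(\|\xi_b-\E\xi_b\|_{op}>t)\le2\cdot9^{2K}e^{-cnt^2}\qquad(t>0).$$
Define
$$U_b=\Pi_{C_0r}(\xi_b),\qquad h_b=\|\xi_b-U_b\|_{op}=(\|\xi_b\|_{op}-C_0r)_+ .$$
Integrating the tail bound shows that $\E h_b\lesssim n^{-2}$ if the constant $C_0$ is large enough. No union bound over $b$ is taken.

Let $U'=\sum_bU_b$ and $U=U'-\E U'$. By (\ref{blocks}), (\ref{lip}) and (\ref{cap}), the map $U'$ is $Cn^{-1/2}$-Lipschitz, $\|U'\|_{op}\le2C_0r$, and
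$$\|\E U'\|_{op}\le2\max_b(\|\E\xi_b\|_{op}+\E h_b)\lesssim n^{-2}.$$
So $U$ has the stated mean, norm and Lipschitz constant, and it suffices to prove (i) and (ii) with $U'$ in place of $U$. Part (ii) follows from
$$
\E\bigl|\langle A,U'-\B_K(\hat\Sigma-\Sigma)\rangle\bigr|\le\sum_b\bigl\|A|_b\bigr\|_*\,\E\bigl(h_b+\|S_b-\hat\Sigma|_b\|_F\bigr)\lesssim n^{-2}.
$$

For (i), let bars denote averages over the first $k$ folds, and put $x_t=y+(1-t)\bar U'_k+t\bar\xi_k$. Then
$$
|F(y+\bar\xi_k)-F(y+\bar U_k')|\le\int_0^1\sum_b\bar h_b\,\bigl\|\nabla F(x_t)|_b\bigr\|_*\,dt .
$$
Both $x_t$ and each $\bar h_b$ are $Cn^{-1/2}$-Lipschitz functions of $(Z^{(1)},\dots,Z^{(k)})$. The entries of $x_t$ with $|i-j|\ge2K$ are constant. By Lemma~\ref{lem:key}(i), the expectation of the integrand is $\lesssim n^{-2}+\sqrt K/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
For $Q\in\Sym$,
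\begin{equation}\label{var}
\E\langle Q,\hat\Sigma^{(i)}-\Sigma\rangle^2=\frac2N\tr(Q\Sigma Q\Sigma)\lesssim\frac{\|Q\|_F^2}{n}.
\end{equation}
Applied to $Q-\B_KQ$, this proves the claim about $E_0$.

If $K=p$, then $\Delta=E_0=0$ and $\hat G=F$, so there is nothing more to prove. Otherwise $K\asymp n^{1/(2\alpha+1)}$. Bounding operator norms by maximal absolute row sums, we have for $L\in\mathcal L$
\begin{equation}\label{shell}
\|\Delta\|_{op}\lesssim\sqrt{K/n},\qquad\|\D_L\Sigma\|_{op}\lesssim L^{-\alpha}\lesssim\sqrt{L/n}.
\end{equation}
Since $\Delta=\sum_{L\in\mathcal L}\D_L\Sigma$, Taylor's formula gives
$$
F(x+\Delta)=F(x)+DF(x)[\Delta]+\sum_{j=2}^m\frac1{j!}\sum_{\mathbf L\in\mathcal L^j}D^jF(x)[\D_{L_1}\Sigma,\dots,\D_{L_j}\Sigma]+O\{(K/n)^{s/2}\}.
$$
By (\ref{shell}), the term indexed by $\mathbf L$ has size $\lesssim\beta(\mathbf L)$.

We claim that its empirical version differs from it by $O_2(v(\mathbf L))$. Write $\D_{L_t}\hat\Sigma^{(m+t)}=\D_{L_t}\Sigma+E_t$ and expand. The difference is a sum over the nonempty sets $S\subset\{1,\dots,j\}$ of positions occupied by the $E_t$. Let $t_S$ maximize $L_t$ over $S$. By Lemma~\ref{lem:multi}, the term for $S$ has $L^2$ norm
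$$
\lesssim n^{-1/2}\prod_{t\notin S}L_t^{-\alpha}\prod_{t\in S\setminus\{t_S\}}\sqrt{L_t/n}.
$$
On the other hand, $v(\mathbf L)=n^{-1/2}\prod_{t\ne t^*}\sqrt{L_t/n}$, where $t^*$ maximizes $L_t$ over all positions. If $t^*\in S$, take $t_S=t^*$ and apply (\ref{shell}) to the positions outside $S$. If $t^*\notin S$, use in addition $L_{t^*}^{-\alpha}\le L_{t_S}^{-\alpha}\lesssim\sqrt{L_{t_S}/n}$. The claim follows.

By the definition of $\mathcal A_j$, it now suffices to show that
\begin{equation}\label{sum}
\sum_{\mathbf L\in\mathcal L^j}\min\{\beta(\mathbf L),v(\mathbf L)\}\lesssim q_j\qquad(2\le j\le m).
\end{equation}
Let $g=(L_1\cdots L_j)^{1/j}$ and $l=\lfloor\log_2(\max_tL_t/g)\rfloor\ge0$. The possible values of $g$ are below $p$ and lie in a geometric progression of ratio $2^{1/j}$. The numbers $\log_2(L_t/g)$ sum to zero and are less than $l+1$, so they lie in $(-j(l+1),l+1)$. Hence at most $C(l+1)^j$ tuples share a pair $(g,l)$. For these tuples
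$$\beta(\mathbf L)=g^{-\alpha j},\qquad v(\mathbf L)\le2^{-l/2}g^{(j-1)/2}n^{-j/2}.$$
Fix $l$, and sum the minimum of the two right-hand sides over $g$. Using only the second, the sum is $\lesssim2^{-l/2}p^{(j-1)/2}n^{-j/2}$. Since one side decreases and the other increases geometrically, the sum is also bounded by a multiple of their common value at the crossing point, which is $2^{-l\gamma_j/j}n^{-\gamma_j}$. Multiplying either bound by $(l+1)^j$ and summing over $l$ proves (\ref{sum}).
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}

\begin{proof}
We use Fano's inequality and the reduction to testing two mixtures; see \cite[Chapter 2]{Tsy}. Throughout, $c>0$ is a sufficiently small constant.

The matrices $I$ and $I+cn^{-1/2}e_1e_1^T$ belong to $\Ca$. The Kullback--Leibler divergence between the corresponding samples is at most $c^2$, and the values of $e_1^T\Sigma^{-1}e_1$ differ by at least $cn^{-1/2}/2$. This gives the lower bound $q_1$ for this quadratic form, and hence for $R_s(n,p)$ by Lemma~\ref{lem:spectral}.

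For the other terms we use a submodel. Let $2d\le p$, and let $u$ equal $d^{-1/2}$ on the first $d$ coordinates and zero elsewhere. Identify $\theta\in\R^d$ with a vector supported on the next $d$ coordinates, and put
$$\Sigma_\theta=(I+\theta u^T)(I+u\theta^T)=I+\theta u^T+u\theta^T+\theta\theta^T .$$
We take $\theta=0$ or $\theta=\theta_w=\delta w/\sqrt d$ with $w\in\{-1,1\}^d$ and $\delta<1$. The absolute row sums of $\Sigma_\theta-I$ are at most $\delta+\delta^2$, its entries vanish for $|i-j|\ge2d$, and the spectrum of $\Sigma_\theta$ lies in $[(1-\delta)^2,(1+\delta)^2]$. Therefore $\Sigma_\theta\in\Ca$ as soon as $\delta d^{\alpha}$ is below a small constant. Each choice of $(d,\delta)$ below meets this requirement.

Let $P_\theta$ be the law of the sample. Under $P_\theta$, the second block of $X_i$ is $\theta\,u^TX_i$ plus independent standard noise. Thus $\mathrm{KL}(P_\theta,P_0)=n|\theta|^2/2$, and there is a sufficient statistic $(\nu,Y)$ with
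$$\nu^2=\sum_i(u^TX_i)^2\sim\chi_n^2,\qquad Y\mid\nu\sim N(\nu\theta,I_d).$$
Put $\mu=\nu\delta/\sqrt d$. The event $\Omega=\{\nu^2\le100n\}$ has probability at least $0.99$.

Let $\vartheta(x)\in\R^d$ be the second block of $xu$. This map is linear, $|\vartheta(x)|\le\|x\|_{op}$, and $\vartheta(\Sigma_\theta)=\theta$. So if $f$ has Euclidean H\"older norm of order $s$ at most $C$, then $f\circ\vartheta/C\in\Fs$. Fix a smooth function $\phi$ that equals $1$ on $[0,1/32]$ and $0$ on $[1/16,\infty)$.

\medskip\noindent\emph{The term $q_2$.} If $p=1$, then $q_2\le q_1$. Otherwise let $d=\lfloor\min\{p/2,n^{2/(4\alpha+1)}\}\rfloor$ and $\delta^2=c^2\sqrt d/n\asymp q_2$. Since $(I+\theta u^T)^{-1}=I-\theta u^T$,
$$u^T\Sigma_\theta^{-1}u=|u-\theta|^2=1+|\theta|^2 .$$
Let $\bar P$ be the mixture of the $P_{\theta_w}$ over uniform $w$. Conditionally on $\nu$, on $\Omega$,
$$1+\chi^2(\bar P,P_0)=\cosh(\mu^2)^d\le\exp(d\mu^4/2)\le\exp(5000c^4).$$
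For small $c$ the total variation distance between $\bar P$ and $P_0$ is thus at most $0.02$. The functional equals $1+\delta^2$ under the first and $1$ under the second. This gives the bound $q_2$ for $u^T\Sigma^{-1}u$, and for $R_s(n,p)$ by Lemma~\ref{lem:spectral}. The second claim of the proposition follows.

\medskip\noindent\emph{The term $(K/n)^{s/2}$.} We use the bump construction of \cite{INK,Nem}. We may assume $K\ge48$, since otherwise this term is $\lesssim q_1$. Let $d=\lfloor K/2\rfloor$ and $\delta=c\sqrt{d/n}$. By the Varshamov--Gilbert argument, there is a set $\mathcal W\subset\{-1,1\}^d$ with at least $e^{d/8}$ elements at mutual Hamming distances at least $d/4$. The points $\theta_w$, $w\in\mathcal W$, are then at least $\delta$ apart. For signs $\epsilon=(\epsilon_w)$ put
$$f_\epsilon(\theta)=\delta^s\sum_{w\in\mathcal W}\epsilon_w\,\phi(|\theta-\theta_w|^2/\delta^2).$$
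The summands have disjoint supports, so $\|D^jf_\epsilon\|\lesssim\delta^{s-j}$ for $j\le m+1$. Hence $f_\epsilon$ has bounded H\"older norm of order $s$.

Give $w$ the uniform prior on $\mathcal W$, and let $\pi_w$ be the posterior probabilities. By Fano's inequality,
$$\E\max_w\pi_w\le\frac{n\delta^2/2+\log2}{d/8}\le\frac12 .$$
The Bayes mean squared error for $f_\epsilon(\theta_w)=\delta^s\epsilon_w$ is $\delta^{2s}\{1-\E(\sum_w\pi_w\epsilon_w)^2\}$. Its average over $\epsilon$ is $\delta^{2s}(1-\E\sum_w\pi_w^2)\ge\delta^{2s}/2$. Some $\epsilon$ therefore gives the required bound.

\medskip\noindent\emph{The terms $q_j$, $3\le j\le m$.} We may assume $p\ge2j$, since otherwise $q_j\lesssim q_1$. Let
$$k=\bigl\lfloor\min\{p/(2j),\,n^{j/(2\alpha j+j-1)}\}\bigr\rfloor,\qquad d=jk,\qquad\delta^2=c^2k^{1-1/j}/n .$$
Then $\delta\le ck^{-\alpha}$ and $\delta^j\asymp q_j$. Split $\theta$ and $w$ into $j$ pieces of length $k$, indexed by superscripts. Let $\Gamma$ be a $j$-linear form on $\R^k$ with independent standard Gaussian coefficients. A $1/(2j)$-net of the sphere in each argument gives $\E\|\Gamma\|\le C_j\sqrt k$. Whenever $\|\Gamma\|\le5C_j\sqrt k$, the function
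$$f_\Gamma(\theta)=k^{-1/2}\,\Gamma[\theta^1,\dots,\theta^j]\,\phi(|\theta|^2)$$
has bounded H\"older norm of order $s$.

Given $\Gamma$, define two priors $\pi_\pm$. Draw $w^1,\dots,w^{j-1}$ independently and uniformly, and set
$$g_i=k^{-(j-1)/2}\,\Gamma[w^1,\dots,w^{j-1},e_i],\qquad w_i^j=\pm\operatorname{sign}(g_i).$$
Under $\pi_\pm$ we have $f_\Gamma(\theta_w)=\pm j^{-j/2}\delta^j\bar g$, where $\bar g=k^{-1}\sum_i|g_i|$. When $\Gamma$ is also random, the $g_i$ are standard Gaussian. If $\bar g<0.005$, then at least half of them are below $0.01$ in absolute value. By Markov's inequality,
\begin{equation}\label{sep}
\E_\Gamma\,\pi_\pm(\bar g<0.005)\le2\,\Prob(|g_1|<0.01)\le0.02 .
\end{equation}

Let $P_\pm$ be the mixtures induced by $\pi_\pm$, and let $\bar P$ again be the uniform mixture. Condition on $\nu$, on $\Omega$. The density of $P_{\theta_w}$ with respect to $\bar P$ is $\prod_{i\le d}\{1+w_i\tanh(\mu Y_i)\}$. Therefore
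$$1+\chi^2(P_\pm,\bar P)=\E_{w,w'}\prod_{i\le d}(1+\lambda w_iw_i'),$$
where $w,w'$ are independent draws from $\pi_\pm$ and
$$\lambda=\E_{\bar P}\tanh^2(\mu Y_1)\le\mu^2(1+\mu^2)\le200c^2k^{-1/j}.$$

Let $R_t=k^{-1}\sum_iw_i^tw_i^{\prime t}$ for $t<j$. Given the first $j-1$ pieces of $w$ and $w'$, the pairs $(g_i,g_i')$ are independent Gaussian pairs with correlation $\rho=\prod_{t<j}R_t$. Averaging over $\Gamma$, the factors belonging to the last piece contribute
$$\{1+(2\lambda/\pi)\arcsin\rho\}^k\le\exp(k\lambda|\rho|).$$
The remaining factors form a probability density, under which the signs $w_i^tw_i^{\prime t}$, $t<j$, are independent with mean $\lambda$. Denote the corresponding expectation by $\tilde\E$. Since $j\ge3$ and $|R_t-\lambda|\le2$,
$$|\rho|\le\max_t|R_t|^{j-1}\le2^j\lambda^{j-1}+4^j\sum_{t<j}(R_t-\lambda)^2 .$$
By Hoeffding's lemma, $\sqrt k(R_t-\lambda)$ is sub-Gaussian with variance proxy one. Hence $\tilde\E\exp\{ak(R_t-\lambda)^2\}\le(1-2a)^{-1/2}$ for $0\le a<1/2$, and
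$$1+\E_\Gamma\,\chi^2(P_\pm,\bar P)\le\tilde\E\exp(k\lambda|\rho|)\le\exp(2^jk\lambda^j)\,(1-2\cdot4^j\lambda)^{-j/2}.$$
As $k\lambda^j\le(200c^2)^j$, the right side tends to one as $c\to0$, uniformly in $n$ and $k$. Removing the conditioning, we get $\E_\Gamma\mathrm{TV}(P_+,P_-)\le0.02$ for small $c$.

By this bound, (\ref{sep}) and Markov's inequality, there is a $\Gamma$ with
$$\|\Gamma\|\le5C_j\sqrt k,\qquad\mathrm{TV}(P_+,P_-)\le0.1,\qquad\pi_\pm(\bar g<0.005)\le0.1,$$
because each of the three conditions fails with probability at most $1/5$. The sign of any estimator is wrong with probability at least $0.45$ under one of $P_+$ and $P_-$. Under that prior, the error in estimating $f_\Gamma$ is at least $0.005j^{-j/2}\delta^j$ with probability at least $0.35$. Hence $R_s(n,p)\gtrsim q_j$.
\end{proof}

\appendix
\section{Lemmas for Section~\ref{sec:upper}}

We use the following facts. In the first two, $Z$ and $Z'$ are independent standard Gaussian vectors, and $g$ and $h$ are Lipschitz functions.
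\begin{itemize}
\item[(G1)] $\operatorname{Var}g(Z)\le\E|\nabla g(Z)|^2$. If $g$ is $\kappa$-Lipschitz, then $\Prob(|g(Z)-\E g(Z)|>t)\le2e^{-t^2/(2\kappa^2)}$ \cite{BLM}.
\item[(G2)] $\operatorname{Cov}\{g(Z),h(Z)\}=\int_0^1\E\,\nabla g(Z)^T\nabla h(tZ+\sqrt{1-t^2}Z')\,dt$ \cite{BGH}.
\item[(G3)] A standard Gaussian $a\times b$ matrix $\Gamma$ satisfies $\E\|\Gamma\|_{op}\le\sqrt a+\sqrt b$ and $\Prob(\|\Gamma\|_{op}>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ \cite{DS}.
\end{itemize}

\begin{lem}\label{lem:W}
For every integer $L\ge1$ there is a random $W\in\Sym$ such that $\|W\|_{op}\le48\sqrt{2L}$ always, and $\|\B_LQ\|_F\le5\,\E|\langle Q,W\rangle|$ for every $Q\in\Sym$.
\end{lem}

\begin{proof}
Form the sets $J_b$ with $L$ in place of $K$. Let $\Gamma_b$ be independent matrices with i.i.d.\ standard Gaussian entries on $J_b\times J_b$ and zeros elsewhere. By (G3) and Markov's inequality, $\Omega_b=\{\|\Gamma_b\|_{op}\le24\sqrt{2L}\}$ has probability at least $11/12$. Put $W=\sum_b1_{\Omega_b}(\Gamma_b+\Gamma_b^T)/2$. The norm bound follows from (\ref{blocks}).

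The variable $\zeta=\langle Q,W\rangle$ is the sum of the independent symmetric variables $\zeta_b=1_{\Omega_b}\tr(Q\Gamma_b)$. With $v_b=\|Q|_b\|_F^2$, we have $\E\zeta_b^4\le3v_b^2$ and, by Cauchy--Schwarz,
$$v_b\ge\E\zeta_b^2\ge v_b\bigl\{1-\sqrt{3\Prob(\Omega_b^c)}\bigr\}\ge v_b/2 .$$
Let $v=\sum_bv_b\ge\|\B_LQ\|_F^2$. Then $\E\zeta^2\ge v/2$ and $\E\zeta^4\le3v^2$. H\"older's inequality gives $(\E\zeta^2)^3\le(\E|\zeta|)^2\,\E\zeta^4$, so $\E|\zeta|\ge\sqrt{v/24}$.
\end{proof}

The next lemma is the source of the independence of $p$. Its use of signs follows the proof of Littlewood's mixed-norm inequality \cite{Lit}.

\begin{lem}\label{lem:key}
Let $F$ satisfy (\ref{grad}) and let $Z$ be a standard Gaussian vector. Let $z\mapsto x(z)\in\Sym$ be $\kappa$-Lipschitz in the Frobenius norm, with constant entries for $|i-j|\ge2K$. Then, with an absolute constant $C$:

(i) if each $h_b\ge0$ is $\kappa$-Lipschitz and $\E h_b(Z)\le\epsilon$, then
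$$\E\sum_bh_b(Z)\,\bigl\|\nabla F(x(Z))|_b\bigr\|_*\le2\epsilon+C\kappa^2\sqrt K;$$

(ii) $\E\|\nabla F(x(Z))-\E\nabla F(x(Z))\|_F^2\le C\kappa^2K$.
\end{lem}

\begin{proof}
Mollifying $F$ preserves (\ref{grad}) and approximates $\nabla F$ uniformly. We may therefore assume that $F$ is smooth, with $\|D^2F\|\le1$. Take $W$ from Lemma~\ref{lem:W} with $L=2K$.

Let $x$ be differentiable at $z$, let $A\in\Sym$, and let $Q\in\Sym$ represent the linear form $D^2F(x(z))[A,\cdot\,]$. The derivative of $x$ has norm at most $\kappa$ and takes its values in the range of $\B_{2K}$. Hence
\begin{equation}\label{chain}
\bigl|\nabla_z\langle A,\nabla F(x(z))\rangle\bigr|\le\kappa\|\B_{2K}Q\|_F\le5\kappa\,\E_W\bigl|D^2F(x(z))[A,W]\bigr| .
\end{equation}

(i) The functions $g_b(z)=\|\nabla F(x(z))|_b\|_*$ are Lipschitz, and $\sum_bg_b\le2$ by (\ref{blocks}). By (G2),
$$\sum_b\E(g_bh_b)\le2\epsilon+\kappa\,\E\sum_b|\nabla g_b(Z)| .$$
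At almost every $z$, the map $x$ and all the $g_b$ are differentiable. Fix such a point. Choose symmetric $A_b$, supported on $J_b\times J_b$, with $\|A_b\|_{op}\le1$ and $g_b(z)=\langle A_b,\nabla F(x(z))\rangle$. The function $g_b(\cdot)-\langle A_b,\nabla F(x(\cdot))\rangle$ is nonnegative and vanishes at $z$, so its gradient vanishes there. By (\ref{chain}) and (\ref{blocks}),
$$
\sum_b|\nabla g_b(z)|\le5\kappa\,\E_W\max_{\epsilon_b=\pm1}D^2F(x(z))\Bigl[\sum_b\epsilon_bA_b,\,W\Bigr]\le10\kappa\,\E\|W\|_{op}\le C\kappa\sqrt K .
$$

(ii) Let $(A_l)$ be an orthonormal basis of $\Sym$. By (G1), (\ref{chain}) and Jensen's inequality, the left side is at most $25\kappa^2\,\E\sum_lD^2F(x(Z))[A_l,W]^2$, with $W$ independent of $Z$. The sum is the squared Frobenius norm of the matrix representing $D^2F(x(Z))[\,\cdot\,,W]$. The nuclear norm of that matrix is at most $\|W\|_{op}\le C\sqrt K$.
\end{proof}

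\begin{lem}\label{lem:multi}
Let $\Lambda$ be a $k$-linear form on $\Sym$, $1\le k\le m$. Let $E_t=\D_{L_t}(\hat\Sigma^{(i_t)}-\Sigma)$, where the folds $i_1,\dots,i_k$ are distinct. For any position $t_0$,
$$\E\,\Lambda[E_1,\dots,E_k]^2\lesssim\frac{\|\Lambda\|^2}{n}\prod_{t\ne t_0}\frac{L_t}{n}.$$
\end{lem}

\begin{proof}
Take $W_t$ from Lemma~\ref{lem:W} with $L=2L_t$, independent of each other and of the data. By (\ref{var}), for every $Q\in\Sym$,
$$\E\langle Q,E_t\rangle^2\lesssim n^{-1}\|\B_{2L_t}Q\|_F^2\lesssim n^{-1}\min\bigl\{\E\langle Q,W_t\rangle^2,\ \|Q\|_*^2\bigr\}.$$
Conditioning on the other arguments, use the first bound to replace $E_t$ by $n^{-1/2}W_t$ for each $t\ne t_0$ in turn. What remains is a linear form in $E_{t_0}$, whose matrix has nuclear norm $\lesssim\|\Lambda\|\prod_{t\ne t_0}\sqrt{L_t/n}$. Now use the second bound.
\end{proof}

\section{A lemma for Corollary~\ref{cor}}

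The following fact is known in sharper forms; see \cite{K21}.

\begin{lem}\label{lem:spectral}
Let $f$ be infinitely differentiable near $[M_0^{-1},M_0]$ and let $\|A\|_*\le1$. For every $s\ge2$ there are $F\in\Fs$ and $C=C(f,s,M_0)$ such that $\tr\{Af(\Sigma)\}=CF(\Sigma)$ on $\Ca$.
\end{lem}

\begin{proof}
After multiplying by a cutoff, we may assume that $f$ is smooth with compact support. Then $f(x)=\int e^{itx}\hat f(t)\,dt$ for $x\in\Sym$, with $\hat f$ rapidly decreasing. By Duhamel's formula, $D^je^{itx}[h_1,\dots,h_j]$ is $(it)^j$ times a sum of $j!$ integrals over a simplex of volume $1/j!$. Each integrand is a product of the $h_l$ and of unitary matrices. Hence the $j$th derivative of $x\mapsto\tr\{Af(x)\}$ has norm at most $\int|t|^j|\hat f(t)|\,dt$. These bounds for $j\le m+1$ imply the claim.
\end{proof}

\end{document}
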